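# Private Gaussian Noise Turns Information Cascades into Complete Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classical model of sequential social learning, agents with bounded private signals herd on the wrong action with positive probability. Adding noise to a common record of their actions does not remove this failure. This paper studies the model without a common record, in which each agent sees every earlier action through its own independent noise. The state and the actions are binary, and the first agent strictly prefers each action with positive probability, as is always the case under a uniform prior. We prove that Gaussian noise of any positive variance leads to complete learning: in every equilibrium, the probability that agent $n$ acts correctly tends to one. We also prove that no herd is permanent. The results hold for a class of channels with unbounded likelihood ratios, which includes a binary symmetric channel accompanied by an arbitrarily faint Gaussian reading. The binary symmetric channel alone remains open.

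**Index Terms**

Bayesian Learning, Information Cascades, Herding, Private Observation Noise, Föllmer Drift.

## I. Introduction

Suppose that customers decide one after another whether to buy an item of unknown quality. Each has a private signal of limited accuracy and knows what earlier customers did. Once past choices outweigh any possible signal, a rational customer copies them, and its choice tells later customers nothing new. This is an *information cascade*. With positive probability, all but finitely many customers take the wrong action [2]–[4].

Le, Subramanian and Berry [1] asked whether errors in observing past actions can help. In their model each action passes once through a binary symmetric channel (BSC), and the output is stored in a common database. Raising the error rate sometimes raises long-run welfare, but wrong cascades still occur and still last forever.

Section VII of [1] considers a second model, with no common database. Each agent receives its own independent noisy copy of the past. A four-agent example shows that a cascade can then break, and the long-run behavior is left undetermined. The obstacle is that no public belief exists. Every agent must reason about what its predecessors saw, and the equilibrium has no known tractable description.

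We determine the long-run behavior of this second model when the noise is Gaussian. *At every positive noise level, the agents learn the truth.* The noise carries no information about the item, and the agents are identical, selfish and fully rational.

### A. Contributions

Throughout, the state and actions are binary, and private signals are conditionally i.i.d. with bounded likelihood ratios. The first agent strictly prefers each action with positive probability. Observations pass through a *regular* channel (Definition 1), such as additive Gaussian noise.

First, we prove that in every equilibrium the probability of a correct action tends to one (Theorem 2). If the noise is removed, or if its realization is shared through a common database, the error probability stays above a positive constant (Proposition 1). Long-run welfare therefore jumps to its full-information value as soon as private Gaussian noise is introduced. The same happens in the model of [1, Sec. VII] if each BSC output comes with an arbitrarily faint Gaussian reading of the action.

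Second, we show that no herd is permanent (Theorem 1). Along any sequence of actions that is eventually unanimous, the probabilities $q_n$ that the next agent dissents satisfy $\sum_n q_n^s=\infty$ for every $s<2$.

Third, we give a method that does not require computing the equilibrium. Its main tool is a dimension-free estimate for the likelihood ratio of two Gaussian mixtures (Lemma 3). The estimate shows that dissent cannot come only from agents who ignore their signals.

Our results give no upper bound on the time needed to learn. They also do not settle the case of a BSC alone. For finite alphabets we prove an approximate result: fine enough rounding of Gaussian observations makes the long-run error arbitrarily small (Proposition 2).

The paper is organized as follows. Section II states the model, and Section III shows that actions converge in probability to a consensus. Section IV measures the information in a dissent. Sections V and VI prove the two theorems. Section VII treats the common database and finite alphabets, and Section VIII concludes.

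### B. Related work

One way to restore learning is to allow arbitrarily strong private signals [4], [5]. Under that assumption, Zhang et al. [6] study randomly flipped or erased broadcasts. Zhao [7] characterizes the garblings, including independent private ones, under which learning occurs. His agents approximately imitate a predecessor and then improve on it using an unbounded signal. With bounded signals this improvement stops before the error reaches zero. Vives [8] and Amador and Weill [9] study noisy observation of an average action in continuum economies with Gaussian signals, and [9] contrasts private and public noise.

With bounded signals, known routes to learning include richer actions [10], diverse preferences [11], agents who disregard the history [12], and coarse public summaries of cohorts [13]. Another route is to restrict who observes whom. Acemoglu et al. [5] use random networks in which some agents see very little. Sugano [14] and Chen [15] recently constructed deterministic networks that support learning. These two works are the closest to ours in their conclusion, and our condition on the first agent is the one in [14]. Their networks are designed for the given signals, and [14] shows that no single deterministic network works for all bounded signals. Here every agent observes every predecessor, and one fixed channel works for all signal structures satisfying that condition.

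Chen [15] also shows that infinitely many informative dissents need not produce learning, because uninformative dissents can drown them out. Section IV excludes this possibility in our model.

We borrow three techniques. Comparing an agent's payoff with that of an imitator is standard [5], [7]. Summing conditional Hellinger distances goes back to Kakutani (see [16, Ch. VII, §6]). Perturbing the Föllmer drift [17] and exploiting semi-log-convexity is due to Eldan and Lee [18] and Lehec [19]. They prove upper bounds for the level sets of one function, while we need a lower bound for the level sets of a ratio.

## II. Model

The state $V\in\{0,1\}$ has prior $\mathbb P(V=1)=\pi\in(0,1)$. We write $\mathbb P_v$ for probability given $V=v$. Agents $n=1,2,\dots$ act in order. Agent $n$ chooses $A_n\in\{0,1\}$ to maximize the probability that $A_n=V$. This is the purchase problem of [1], with $1$ standing for "buy" and for "good." Let $A^n=(A_1,\dots,A_n)$, let $A$ be the whole sequence, and let $e_n=\mathbb P(A_n\ne V)$.

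Agent $n$ has a private signal $S_n$. Given $V=v$, the signals are i.i.d. with law $F_v$. They are *bounded*: for some finite $r$, the likelihood ratio $\beta=dF_1/dF_0$ takes values in $[1/r,r]$. We assume that the first agent is responsive:

$$F_0(\pi\beta>1-\pi)>0\quad\text{and}\quad F_0(\pi\beta<1-\pi)>0. \tag{1}$$

For $\pi=1/2$ this says only that $F_0\neq F_1$. If (1) fails, there is an equilibrium in which everyone takes the same fixed action.

Agent $n$ also receives a *reading* $O^n_i$ of each action $A_i$, $i<n$. The reading has law $W_{A_i}$, where $W_0$ and $W_1$ are mutually absolutely continuous. The channel noise is independent across pairs $(n,i)$ and independent of the state and signals. No agent sees another agent's readings.

The log-likelihood ratio $X=\log\frac{dW_1}{dW_0}(O)$ is a sufficient statistic for a reading $O$, so we identify readings with their values $X$. Let $\nu_j$ be the law of $X$ when the action is $j$. Then $d\nu_1/d\nu_0(x)=e^x$.

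**Definition 1.** *The channel is regular if there are $C^2$ maps $T_0,T_1$ from $\mathbb R$ onto $\mathbb R$ and a finite $\Lambda$ such that $|T_j'|,|T_j''|\le\Lambda$ and $T_j(Z)$ has law $\nu_j$ for a standard normal $Z$.*

For a regular channel, $\nu_0$ and $\nu_1$ have full support and all exponential moments. There are two main examples, each with an arbitrary $\sigma>0$.

1) *Gaussian noise:* $O=A_i+\sigma Z$. Here $T_j(z)=z/\sigma+(j-\frac12)/\sigma^2$.

2) *A BSC with a Gaussian reading:* $O$ consists of the output of a BSC with crossover probability in $(0,1/2)$, together with an independent $A_i+\sigma Z$. Appendix B shows that this channel is regular. For large $\sigma$ the second component is almost uninformative.

The model is common knowledge, and ties may be broken arbitrarily, using private randomization if desired. Equilibria exist, since best responses can be chosen in order. Until Section VII we fix a regular channel and an equilibrium. The letters $c,C$ denote positive constants that depend only on the signal structure and the channel.

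## III. Bayesian updates and consensus

### A. Bayesian updates

For $a\in\{0,1\}^n$, let $\nu_a=\nu_{a_1}\otimes\cdots\otimes\nu_{a_n}$. This law has density $e^{\langle a,x\rangle}$ with respect to $\nu_0^{\otimes n}$. After readings $x\in\mathbb R^n$, the log odds of state $1$ are therefore

$$L_n(x)=\log\frac{\sum_a \mathbb P(V=1,A^n=a)\,e^{\langle a,x\rangle}}{\sum_a \mathbb P(V=0,A^n=a)\,e^{\langle a,x\rangle}}. \tag{2}$$

Agent $n+1$ chooses $1$ if $\beta(S_{n+1})e^{L_n(x)}>1$, and chooses $0$ if the reverse strict inequality holds. Let $d_n(x,S_{n+1})$ be its probability of choosing $1$, and put

$$\psi_{v,n}(x)=\int d_n(x,\cdot)\,dF_v,\qquad q_v(a)=\int\psi_{v,n}\,d\nu_a=\mathbb P_v(A_{n+1}=1\mid A^n=a).$$

**Property 1.** *The error $e_n$ is non-increasing. Every finite history has positive probability in both states.*

*Proof.* If agent $n+1$ discards its last reading, it faces the same problem as agent $n$. Hence $e_{n+1}\le e_n$. By (1), $e_1=\int\min(\pi\beta,1-\pi)\,dF_0<\min(\pi,1-\pi)$, so no action $A_n$ is almost surely constant. The measures $\nu_a\otimes F_v$, for $a\in\{0,1\}^n$ and $v\in\{0,1\}$, are all equivalent. Thus $0<q_v(a)<1$ for all $a$ and $v$. □

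Since $\beta$ is non-constant and has mean one under $F_0$, we can fix $b>0$ with $F_0(\beta>e^b)>0$ and $F_0(\beta<e^{-b})>0$. An agent with $|L_n|\le b$ responds to its signal. For $a\in\{0,1\}^n$ define

$$m(a)=\nu_a(|L_n|\le b),\qquad u(a)=\nu_a(L_n>b),\qquad \delta(a)=q_1(a)-q_0(a).$$

**Property 2.** *There is $c_0\in(0,1)$ such that, for every finite history $a$,*

$$q_1(a)\ge c_0\,[m(a)+u(a)],\qquad \delta(a)\ge c_0\max\{m(a),\,q_1(a)-u(a)\}. \tag{3}$$

*Proof.* If $L_n\ge-b$, then $\psi_{1,n}\ge F_1(\beta>e^b)$. This gives the first inequality. For the second, write

$$\psi_{1,n}-\psi_{0,n}=\int(\beta-1)\,d_n\,dF_0=\int(1-\beta)(1-d_n)\,dF_0 .$$

The first integrand is non-negative when $L_n\le0$, and the second is non-negative when $L_n\ge0$. When $|L_n|\le b$, the difference is at least the smaller of $\int_{\beta>e^b}(\beta-1)\,dF_0$ and $\int_{\beta<e^{-b}}(1-\beta)\,dF_0$. When $L_n<-b$, $d_n$ vanishes on $\{\beta\le e^b\}$, so the difference is at least $(1-e^{-b})\psi_{1,n}$. Integrating against $\nu_a$ gives the claim. □

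### B. Consensus

We introduce an *outside observer*, whom no agent sees. It has a signal $S'$ of its own and receives independent readings $X_1,X_2,\dots$ of all the actions. By martingale convergence, $L_n(X^n)$ tends almost surely to a limit $L_\infty\in[-\infty,\infty]$. This limit is the log odds of state $1$ given all the $X_i$.

**Lemma 1.** *Almost surely $|L_\infty|>b$. Let $H=\mathbf 1\{L_\infty>b\}$. Then $A_n\to H$ in probability, so $H$ is almost surely a function of $A$. Moreover,*

$$m(A^n)+u(A^n)\to H\quad\text{almost surely.} \tag{4}$$

*Proof.* Let $\gamma_n=\mathbb P(V=1\mid X^n,S')$, with limit $\gamma_\infty$. Since $\nu_0\neq\nu_1$, there is a bounded function $\chi$ with $\int\chi\,d\nu_j=j$ for $j=0,1$. Then

$$\mathbb E[(V-\gamma_n)A_{n+1}]=\mathbb E[(V-\gamma_n)\chi(X_{n+1})]=\mathbb E[(\gamma_{n+1}-\gamma_n)\chi(X_{n+1})]\to0. \tag{5}$$

Let $A'_{n+1}$ be the action obtained by applying the rule $d_n$ to $(X^n,S')$. The pairs $(V,A'_{n+1})$ and $(V,A_{n+1})$ have the same law, so $\mathbb E[(V-\frac12)(A'_{n+1}-A_{n+1})]=0$. Also $\mathbb E[(V-\gamma_n)A'_{n+1}]=0$. The left side of (5) therefore equals

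$$\mathbb E\big[(\gamma_n-\tfrac12)(A'_{n+1}-A_{n+1})\big]=\mathbb E\big[\,|\gamma_n-\tfrac12|\cdot|A_{n+1}-\mathbf 1\{\gamma_n>\tfrac12\}|\,\big].$$

It follows that $\mathbb P(\gamma_\infty>\frac12,A_n=0)\to0$ and $\mathbb P(\gamma_\infty<\frac12,A_n=1)\to0$.

The log odds of $\gamma_\infty$ are $L_\infty+\log\beta(S')$. Given $V$, $A$ and all the readings, each of the events $\beta(S')>e^b$ and $\beta(S')<e^{-b}$ has probability at least $c$. Hence

$$\mathbb P(L_\infty\ge-b,\ A_n=0)\to0,\qquad \mathbb P(L_\infty\le b,\ A_n=1)\to0 .$$

These give $\mathbb P(|L_\infty|\le b)=0$ and $A_n\to H$ in probability. Finally, $m(A^n)+u(A^n)=\mathbb P(L_n(X^n)\ge-b\mid A)$, so (4) follows by conditional dominated convergence. □

We call $H$ the *consensus*. Our goal is to prove that $H=V$.

### C. A bound on wrong consensus

For a finite history $a$ of length $n$, define

$$R(a)=\frac{\mathbb P(V=0,A^n=a)}{\mathbb P(V=1,A^n=a)},\qquad K(a)=-\log\mathbb P(V=1,A^n=a).$$

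Thus $R(a)$ is the odds of state $0$ for someone who sees the actions without noise. No agent does. Nevertheless, a history that strongly favors state $1$ is unlikely to be followed by a consensus on $0$.

**Lemma 2.** *For every finite history $a$ of length $n$, $\ \mathbb P_1(H=0\mid A^n=a)\le R(a)$.*

*Proof.* The consensus is a function of the observer's readings. On $\{H=0\}$, the probability of state $1$ given those readings is below $1/2$. For every Borel set $E\subset\mathbb R^n$, we therefore have

$$\mathbb P(V=1,H=0,X^n\in E)\le\mathbb P(V=0,H=0,X^n\in E).$$

The consensus is also a function of $A$, and $X^n$ has law $\nu_{A^n}$ given $(V,A)$. Comparing densities gives

$$\sum_{a'}\mathbb P(V=1,H=0,A^n=a')\,e^{\langle a',x\rangle}\le\sum_{a'}\mathbb P(V=0,H=0,A^n=a')\,e^{\langle a',x\rangle}$$

for $\nu_0^{\otimes n}$-almost every $x$. By continuity and full support, this holds for every $x\in\mathbb R^n$.

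Take $x_i=t(2a_i-1)$, divide by $e^{\langle a,x\rangle}$, and let $t\to\infty$. Only the terms with $a'=a$ survive. Hence $\mathbb P(V=1,H=0,A^n=a)\le\mathbb P(V=0,A^n=a)$. □

## IV. How informative is a dissent?

Suppose that the agents are close to a consensus on $0$, and call the action $1$ a *dissent*. Some dissenters have $|L_n|\le b$ and follow their signals. Others misread the past so badly that they ignore their signals, and their actions reveal nothing new. We need a lower bound on the size of the first group relative to the second. The next lemma provides it. We write $\Gamma$ for the standard Gaussian measure on $\mathbb R^n$.

**Lemma 3.** *Let $f_0,f_1:\mathbb R^n\to(0,\infty)$ be $C^1$ functions such that $\int f_v\,d\Gamma\le1$ and $\log f_v(z)+\Lambda|z|^2/2$ is convex for $v=0,1$. Suppose that $f_1\ge e^{-K}$ for some $K\ge0$. Put $L=\log(f_1/f_0)$, and assume that $\Gamma(L<-b)\ge1/2$ and $u:=\Gamma(L>b)>0$. Then*

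$$\Gamma(|L|\le b)\ \ge\ c\,u\,\sqrt{\frac{\log(1/u)}{K+\log(1/u)}},$$

*where $c>0$ depends only on $b$ and $\Lambda$.*

The proof is in Appendix A. It joins a typical point to the set $\{L>b\}$ by a random line segment. The segment can be extended far in both directions, and convexity then limits how fast $L$ can cross $[-b,b]$.

**Lemma 4.** *Let $a\in\{0,1\}^n$, $n\geq 1$, satisfy $m(a)+u(a)\le1/2$. Put $q=q_1(a)$ and $M=\log(e/q)$. Then*

$$\delta(a)\ge \frac{c\,q}{\sqrt n}, \tag{6}$$

$$\frac{\delta(a)^2}{q}\ge \frac{c\,qM}{K(a)+M}. \tag{7}$$

*Proof.* Write $m=m(a)$ and $u=u(a)$. If $u\le q/2$, then (3) gives $\delta(a)\ge c_0q/2$, and both claims follow. Assume therefore that $u>q/2$. We will bound $m$ from below and use $\delta(a)\ge c_0m$.

Let $T_a(z)=(T_{a_i}(z_i))_{i\le n}$, which carries $\Gamma$ to $\nu_a$, and let $L=L_n\circ T_a$.

*Proof of (6).* By (2), each partial derivative of $L_n$ is a difference of two numbers in $[0,1]$. Thus $L$ is $\Lambda\sqrt n$-Lipschitz. Every point at distance less than $h=2b/(\Lambda\sqrt n)$ from $\{L>b\}$ has $L>-b$.

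Let $\Phi$ be the normal distribution function. The Gaussian isoperimetric inequality [20] states that the $h$-neighborhood of a set of measure $\Phi(y)$ has measure at least $\Phi(y+h)$. Here $u=\Phi(y)$ with $y\le0$. Since $\Phi$ is log-concave,

$$\frac{m+u}{u}\ge\frac{\Phi(y+h)}{\Phi(y)}\ge\frac{\Phi(h)}{\Phi(0)}\ge1+\frac c{\sqrt n}.$$

This proves (6).

*Proof of (7).* Define

$$f_v(z)=\sum_{a'}\mathbb P(V=v,A^n=a')\exp\langle a'-a,T_a(z)\rangle .$$

Then $L=\log(f_1/f_0)$ and $\int f_v\,d\Gamma=\mathbb P(V=v)\le1$. The term $a'=a$ gives $f_1\ge e^{-K(a)}$. Each exponent becomes convex when $\Lambda|z|^2/2$ is added, and sums of log-convex functions are log-convex. So Lemma 3 applies.

By (3), $u\le q/c_0$. Since also $u\le1/2$, we have $M\le C\log(1/u)$. Lemma 3 and $u>q/2$ now give $m\ge cq\sqrt{M/(K(a)+M)}$, which proves (7). □

## V. Can a herd last forever?

**Theorem 1.** *Assume bounded signals satisfying (1) and a regular channel. Let $a$ be an infinite action sequence with $a_n=j$ for all large $n$. In every equilibrium and in both states $v$,*

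$$\sum_n\mathbb P_v(A_{n+1}\ne j\mid A^n=a^n)^s=\infty\qquad\text{for every }0<s<2 .$$

*Consequently, almost surely each action is taken infinitely often.*

The proof assumes that dissent is rarer than claimed, and then inserts extra dissents at a rate just below $n^{-1/2}$. These are too sparse to upset the consensus, yet together they are overwhelming evidence against it. This contradicts Lemma 2.

*Proof.* The assumptions are symmetric in the labels $0$ and $1$, so take $j=0$. Since $q_0\ge q_1/r$, it suffices to treat $v=1$. Write $q_n=q_1(a^n)$, and suppose that $\sum_n q_n^s<\infty$ for some $s\in(0,2)$. Choose an integer $k\ge2$ with $2(1-1/k)\ge s$, and put $\eta=c_0^2/4$.

*1) A perturbed process.* Take $N\ge3$ so large that $a_i=0$ for $i>N$ and $\sum_{n\ge N}1/(n\log^2n)\le1/4$. For $N'>N$, set $\epsilon_n=1/(\sqrt n\log n)$ if $N\le n<N'$, and $\epsilon_n=0$ if $n\ge N'$. Let $\mathbb Q$ be the law on action sequences under which $A^N=a^N$ and

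$$\mathbb Q(A_{n+1}=1\mid A^n)=\epsilon_n+(1-\epsilon_n)\,q_1(A^n),\qquad n\ge N .$$

The functions $q_1$ here are those of the original equilibrium. After time $N'$ the process follows $\mathbb P_1$, so $\mathbb Q\ll\mathbb P_1$ by Property 1. Let

$$\tau=\inf\Big\{n\ge N:\ \sum_{i=N}^n q_1(A^i)^2>\eta\Big\},\qquad \tilde A_i=A_i\,\mathbf 1\{i\le\tau\}.$$

The probabilities $p_n=\mathbb Q(\tilde A_{n+1}=1\mid A^n)$ satisfy, on every path,

$$\sum_{n\ge N}p_n^2\le2\Big(\eta+\sum_n\epsilon_n^2\Big)\le1. \tag{8}$$

*2) The perturbation is hard to detect.* Fix $n\ge N$. Two independent sets of readings of $\tilde A^n$ have joint density

$$D_n(x,x')=\mathbb E_{\mathbb Q}\exp\langle\tilde A^n-a^n,\,x+x'\rangle$$

with respect to $\nu_{a^n}\otimes\nu_{a^n}$. Take $k$ independent copies of the perturbed process, and let $J_i$ count the copies with $\tilde A_i=1$. Expanding the $k$th power gives

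$$\|D_n\|_k^k=\mathbb E\prod_{i=N}^{n-1}w(J_{i+1})^2,\qquad w(l)=\int e^{lx}\,d\nu_0(x).$$

We have $w(0)=w(1)=1$, and $B=\max_{0\le l\le k}w(l)^2$ is finite. Given all the copies up to time $i$, the probability that $J_{i+1}\ge2$ is at most

$$\sum_{g<g'}p_i^{(g)}p_i^{(g')}\le t_i:=k\sum_{g=1}^k\big(p_i^{(g)}\big)^2,$$

where the superscript indicates the copy. The partial products of $w(J_{i+1})^2e^{-Bt_i}$ therefore form a supermartingale. By (8), $\sum_it_i\le k^2$. Hence $\|D_n\|_k\le e^{Bk}$, uniformly in $n$, $N$ and $N'$.

Since $0\le\psi_{1,n}\le1$, Hölder's inequality gives

$$\mathbb E_{\mathbb Q}\big[q_1(\tilde A^n)^2\big]=\iint\psi_{1,n}(x)\,\psi_{1,n}(x')\,D_n\,d\nu_{a^n}\,d\nu_{a^n}\le e^{Bk}q_n^{2(1-1/k)}\le e^{Bk}q_n^s .$$

If $\tau<\infty$, then $\sum_{n\ge N}q_1(\tilde A^n)^2>\eta$. By Markov's inequality, we can fix $N$ so large that, for every $N'>N$,

$$\mathbb Q(\tau<\infty)\le\frac{e^{Bk}}{\eta}\sum_{n\ge N}q_n^s\le\frac12. \tag{9}$$

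*3) The perturbation is decisive evidence.* For $N\le n<\tau$ we have $q_1(A^n)\le c_0/2$, so $m(A^n)+u(A^n)\le1/2$ by (3). By (4), $H=0$ holds $\mathbb Q$-almost surely on $\{\tau=\infty\}$. Write $R_n=R(A^n)$. Conditioning on $A^{N'}$ and using Lemma 2 and (9), we get

$$\tfrac12\le\mathbb Q(\tau\ge N',\,H=0)\le\mathbb E_{\mathbb Q}\big[R_{N'}\mathbf 1\{\tau\ge N'\}\big]. \tag{10}$$

A step of $\mathbb P_1$ preserves the mean of $R_n$, while an inserted dissent multiplies $R_n$ by $q_0(A^n)/q_1(A^n)$. For $N\le n<N'$, on the event $\{\tau>n\}$, inequality (6) therefore gives

$$\mathbb E_{\mathbb Q}[R_{n+1}\mid A^n]=R_n\Big(1-\epsilon_n\frac{\delta(A^n)}{q_1(A^n)}\Big)\le R_n\exp\Big(-\frac{c}{n\log n}\Big).$$

The right side of (10) is thus at most $R(a^N)\exp\big(-c\sum_{N\le n<N'}1/(n\log n)\big)$. This tends to zero as $N'\to\infty$, a contradiction.

Finally, the case $s=1$ shows that each eventually constant sequence has probability zero. There are only countably many such sequences. □

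## VI. Asymptotic learning

Theorem 1 guarantees infinitely many dissents. It remains to show that they carry enough information. The next lemma does this by matching the bound (7) with the growth of $K(A^n)$.

**Lemma 5.** *Under $\mathbb P_1$, almost surely on $\{H=0\}$, only finitely many agents choose $1$.*

*Proof.* We work under $\mathbb P_1$. Write $R_n$, $K_n$, $\delta_n$ and $q_n$ for the values of $R$, $K$, $\delta$ and $q_1$ at the random history $A^n$. Let $M_n=\log(e/q_n)$.

By Lemma 2 and Lévy's zero–one law, $\liminf R_n\ge1$ almost surely on $\{H=0\}$. Let

$$\rho_n=\sqrt{q_0(A^n)\,q_n}+\sqrt{(1-q_0(A^n))(1-q_n)} .$$

The process $\sqrt{R_n}/\prod_{i<n}\rho_i$ is a non-negative martingale, so it is almost surely bounded. Hence $\sum_n(1-\rho_n)<\infty$ almost surely on $\{H=0\}$. Also,

$$1-\rho_n\ge\tfrac12\big(\sqrt{q_n}-\sqrt{q_0(A^n)}\big)^2\ge\frac{\delta_n^2}{8q_n}.$$

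On $\{H=0\}$, (4) shows that Lemma 4 applies for all large $n$. By (7),

$$\sum_n\frac{q_nM_n}{K_n+M_n}<\infty\quad\text{almost surely on }\{H=0\}. \tag{11}$$

The increment $K_{n+1}-K_n$ equals $\log(1/q_n)$ with conditional probability $q_n$, and equals $\log(1/(1-q_n))$ otherwise. Let

$$Y_n=\min\Big\{1,\ \frac{K_{n+1}-K_n}{1+K_n}\Big\}.$$

Using $(1-q)\log\frac1{1-q}\le q$ and $M_n\ge1$, we obtain

$$\mathbb E_1[Y_n\mid A^n]\le q_n\min\Big\{1,\frac{M_n}{1+K_n}\Big\}+\frac{q_n}{1+K_n}\le\frac{4\,q_nM_n}{K_n+M_n}.$$

By (11) and the conditional Borel–Cantelli lemma for $[0,1]$-valued variables, $\sum_nY_n<\infty$ almost surely on $\{H=0\}$. On this event $1+K_{n+1}=(1+K_n)(1+Y_n)$ for all large $n$, so $K_n$ is bounded.

Boundedness of $K_n$ means that the realized infinite sequence is an atom of the law of $A$ under $\mathbb P_1$. On an atom, the convergence $A_n\to H$ in probability is ordinary convergence. Thus $A_n=0$ for all large $n$. □

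**Theorem 2.** *Assume bounded signals satisfying (1) and a regular channel, for example Gaussian noise of any positive variance. In every equilibrium:*

1) *The probability $\mathbb P(A_n=V)$ is non-decreasing and tends to one.*

2) *Almost surely, the fraction of the first $n$ agents who choose correctly tends to one, although infinitely many agents choose wrongly.*

*Proof.* Lemma 5 and Theorem 1 give $\mathbb P_1(H=0)=0$. Exchanging the labels gives $\mathbb P_0(H=1)=0$. Thus $H=V$ almost surely, and part 1) follows from Lemma 1 and Property 1.

Since $V=H$ is a function of the observer's readings, $L_\infty=-\infty$ almost surely in state $0$. Therefore, $\mathbb P_0$-almost surely,

$$q_0(A^n)\le\mathbb P_0\big(L_n(X^n)\ge-\log r\mid A\big)\to0 .$$

The strong law for the bounded martingale differences $A_{n+1}-q_0(A^n)$ shows that the fraction of mistakes tends to zero. State $1$ is symmetric. Theorem 1 gives infinitely many mistakes. □

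## VII. Common databases and finite alphabets

### A. The noise must be private

For comparison, we record the standard bound for a common database, which extends the failure of learning in [1], [2].

**Proposition 1.** *Assume bounded signals satisfying (1). Suppose that each action passes once through an arbitrary channel, possibly noiseless, and that all later agents see the same output. Then $e_n\ge1/(1+r^2)$ for all $n$ in every equilibrium.*

*Proof.* Let $\ell$ be the odds of state $1$ given the database before agent $n$ acts. We show by induction that $\ell\in[r^{-2},r^2]$. This holds initially by (1).

If $\ell\notin[1/r,r]$, the agent ignores its signal, and its action leaves the odds unchanged. Otherwise, its action changes the odds by a factor in $[1/r,r]$. In both cases, the odds given the database and $A_n$ lie in $[r^{-2},r^2]$. This gives the bound on $e_n$. The next database is a garbling of this information, so its odds lie in the same interval. □

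With a common database and with private noise, an agent sees the past through the same channel. The only difference is whether different agents make the same errors.

### B. Finitely many reading values

Full support of the readings was used in Lemma 2. Approximate learning does not require it.

**Proposition 2.** *Assume bounded signals satisfying (1). Fix $\sigma>0$ and an optimal strategy for the first agent. Suppose that each private reading $A_i+\sigma Z$ is rounded to the nearest point of $\{l/k: l\in\mathbb Z,\ |l|\le k^2\}$. Let $e^{(k)}_n$ be the error of agent $n$ in any equilibrium with this first strategy. Then*

$$\lim_{k\to\infty}\lim_{n\to\infty}e_n^{(k)}=0 .$$

The proof is in Appendix C.

## VIII. Conclusions and future work

We have shown that, with bounded signals and a responsive first agent, private observation noise from a regular channel leads to complete learning. Rare misreadings keep some agents responsive to their signals. No herd lasts forever, and the resulting dissents eventually correct every wrong consensus. Noise on a common database cannot have this effect.

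Two questions remain. The first is the speed of learning, for which our proof gives no upper bound on the time needed. The second is the BSC without an accompanying Gaussian reading. Lemma 1 and the density inequality in the proof of Lemma 2 hold for that channel too. However, the inequality then holds only for bounded $x$, so it cannot isolate a single history. We do not know whether learning occurs in that case.

## Appendix A
## Proof of Lemma 3

In this appendix, $M=\log(1/u)\ge\log2$ and $D=\{L>b\}$. Constants depend only on $b$ and $\Lambda$.

*1) A random segment ending in $D$.* We recall the construction of the Föllmer drift [17]–[19]. Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^n$. For $s<1$, let $G(s,z)$ be the probability that $B_1\in D$ given $B_s=z$. This function is smooth and positive. Put $g_s=\nabla\log G(s,B_s)$.

For the rest of the proof, $P$ and $E$ refer to the law of $B$ conditioned on $B_1\in D$. Its density up to time $s$ is $G(s,B_s)/u$. By Girsanov's theorem and Itô's formula, $W_s=B_s-\int_0^sg_{s'}\,ds'$ is a Brownian motion under $P$, and

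$$\log\frac{G(s,B_s)}{u}=\int_0^s g_{s'}\cdot dW_{s'}+\frac12\int_0^s|g_{s'}|^2\,ds' .$$

The left side is at most $M$, and it tends to $M$ as $s\to1$, $P$-almost surely. Put

$$Z=W_1,\qquad y=\int_0^1g_s\,ds,\qquad I=\int_0^1g_s\cdot dW_s,\qquad J=\int_0^1|g_s|^2\,ds .$$

Localizing and taking expectations gives $EJ\le2M$. Letting $s\to1$ gives $I+J/2=M$. Moreover, $Z$ has law $\Gamma$, $Z+y\in D$, and $|y|^2\le J$.

For every real $t$ and every measurable $f\ge0$,

$$E\big[f(Z+ty)\,e^{-tI-t^2J/2}\big]\le\int f\,d\Gamma .$$

To see this, stop the drift when $\int|g_s|^2\,ds$ reaches $k$. Girsanov's theorem gives equality for the stopped drift. Restrict the expectation to $\{J<k\}$ and let $k\to\infty$. Substituting $I=M-J/2$, we obtain

$$E\big[f(Z+ty)\,e^{-tM-t(t-1)J/2}\big]\le\int f\,d\Gamma. \tag{12}$$

Since $t(t-1)\le0$ on $[0,1]$, it follows that

$$P\big(|L(Z+ty)|\le b\big)\le e^{tM}\,\Gamma(|L|\le b),\qquad 0\le t\le1. \tag{13}$$

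*2) The segment crosses $[-b,b]$ slowly.* Let $\lambda=2\sqrt{(K+M)/M}$, so that $\lambda\ge2$ and $K\le\lambda^2M$. Consider the event $\mathcal G$ on which $L(Z)<-b$, $J\le16M$, and

$$(f_0+f_1)(Z+ty)\le32\,e^{tM+t(t-1)J/2}\qquad\text{for }t=\lambda\text{ and }t=-\lambda .$$

By (12) and Markov's inequality, $P(\mathcal G)\ge\frac12-\frac18-\frac2{16}=\frac14$.

For $v=0,1$, the function

$$h_v(t)=\log f_v(Z+ty)+\Lambda|y|^2t^2/2$$

is convex on $\mathbb R$. On $\mathcal G$ it satisfies $h_v(\pm\lambda)\le(14+8\Lambda)\lambda^2M$.

Suppose that $t\in[0,1]$ and $|L(Z+ty)|\le b$. Since $f_1\ge e^{-K}$, both $h_0(t)$ and $h_1(t)$ are at least $-K-b$. Comparing the tangent at $t$ with the chords to $\pm\lambda$ gives, on $\mathcal G$,

$$|h_v'(t)|\le\frac{(14+8\Lambda)\lambda^2M+K+b}{\lambda-1}\le C\lambda M .$$

Now $L(Z+ty)=h_1(t)-h_0(t)$. On $\mathcal G$, this function is below $-b$ at $t=0$ and above $b$ at $t=1$. Its slope is at most $2C\lambda M$ whenever its value lies in $[-b,b]$. It therefore stays in $[-b,b]$ on an interval of length at least $b/(C\lambda M)$.

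*3) Conclusion.* Integrating (13) over $t\in[0,1]$ gives

$$\frac{b}{4C\lambda M}\le\int_0^1P\big(|L(Z+ty)|\le b\big)\,dt\le\frac{e^M}{M}\,\Gamma(|L|\le b).$$

Since $e^{-M}=u$, we conclude that $\Gamma(|L|\le b)\ge bu/(4C\lambda)$, as claimed. □

## Appendix B
## Regularity of a BSC with a Gaussian reading

The log-likelihood ratios of the two components add. Given the action, their sum is an affine function of $Z+U$, where $Z$ is standard normal, $U$ is independent of $Z$, and $|U|\le d$ for some constant $d$.

Let $F$ and $f$ be the distribution function and density of $Z+U$. The map $T=F^{-1}\circ\Phi$ is smooth and onto, and it carries the law of $Z$ to that of $Z+U$. It suffices to bound $T'$ and $T''$ for $z\ge0$, since replacing $U$ by $-U$ covers $z\le0$. We have

$$|T(z)-z|\le d,\qquad |f'(y)/f(y)+y|\le d .$$

The normal hazard rate $h=\Phi'/(1-\Phi)$ is positive, increasing and $1$-Lipschitz, and $h(z)\ge z$. The hazard rate $h_F=f/(1-F)$ at $y$ is a weighted average of the values $h(y-U)$. Hence $h_F(T(z))$ lies between $h(z-2d)$ and $h(z+2d)$, and

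$$T'(z)=\frac{h(z)}{h_F(T(z))}=1+O\Big(\frac1{1+z}\Big).$$

Differentiating $\log T'(z)=\log\Phi'(z)-\log f(T(z))$ now gives

$$\frac{T''(z)}{T'(z)}=-z+T'(z)\,\big(z+O(1)\big)=O(1).$$

Thus both derivatives are bounded. □

## Appendix C
## Proof of Proposition 2

Consider an equilibrium with unrounded Gaussian readings and the same first strategy. By (1), $A_1$ is not independent of $V$, and hence neither is its reading. So for $n\ge1$ the real-analytic function $L_n$ is non-constant, and its level sets are Lebesgue-null. After the first agent, ties therefore have probability zero.

We show by induction on $n$ that the law of $(V,A^n)$ in the rounded model converges, as $k\to\infty$, to its law in the unrounded model. For $n=1$ the laws agree.

Assume the claim for $n$. The likelihood ratio of the rounding cell containing a given reading converges to the likelihood ratio of that reading. By (2), the log odds computed from rounded readings converge pointwise to $L_n$. Since ties have probability zero, the decision of agent $n+1$ converges for almost every signal and set of readings. Dominated convergence gives the claim for $n+1$.

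Thus $e_n^{(k)}\to e_n$ for each $n$. The proof that errors are non-increasing in Property 1 applies to any channel. Therefore

$$\limsup_{k\to\infty}\ \lim_{n'\to\infty}e^{(k)}_{n'}\le e_n\qquad\text{for every }n .$$

By Theorem 2, the right side tends to zero. □
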